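\documentclass{article}
\usepackage[margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times,xcolor}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\bbR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\st}{\operatorname{st}}
\newcommand{\boxit}[1]{\par\medskip\noindent\fcolorbox{black}{gray!6}{\begin{minipage}{0.97\textwidth}#1\end{minipage}}\par\medskip}

\begin{document}
\title{The Competitive Ratio of Convex Optimization with\\ Nested Evolving Feasible Sets (CONES)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{Convex Optimization with Nested Evolving Feasible Sets (CONES)}, an online algorithm sees convex losses $f_t$ and convex sets $S_1\supseteq\cdots\supseteq S_T$ in $\bbR^d$, and must stay feasible while keeping both its regret and its movement small. CONES generalizes \emph{nested convex body chasing} (NCBC), but it has lacked the guarantee that defines NCBC: movement comparable, on every input, to the least that the input requires. We prove such a guarantee and show that it is optimal up to logarithmic factors. The benchmark is the shortest feasible path, chosen with hindsight, whose regret is at most $R$ on every interval. If the loss sequence consists of $N$ constant pieces, our algorithm has regret $\widetilde O(R)$ on every interval and competitive ratio
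\[
\widetilde O\Big(\min\big\{\sqrt T,\ \sqrt d+d^{1/6}N^{2/3}\big\}\Big).
\]
We give a matching lower bound for all $d\ge3$ and $N\le T$, and show that a nearly logarithmic loss in regret is unavoidable. For a fixed loss, it follows that interval regret $T^\beta$ is achievable with movement $\widetilde O(T^{(1-\beta)/2})$. This improves the known $O(T^{1-\beta})$ and matches the lower bound of \cite{Vaze}.
\end{abstract}

\section{Introduction}
We study the CONES problem of \cite{Krishna}, in the form with time-varying losses due to Vaze \cite{Vaze}. A compact convex set $\cX\subset\bbR^d$ of diameter at most $D$ and a starting point $x_0\in\cX$ are given. Round $t\in\{1,\dots,T\}$ reveals a convex $G$-Lipschitz loss $f_t:\cX\to\bbR$ and a nonempty closed convex set $S_t\subseteq S_{t-1}$, where $S_0=\cX$. The online algorithm $\cA$ then picks $x_t\in S_t$. Its {\bf movement cost}, in the Euclidean norm, is
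\[
M_\cA(T)=\sum_{t=1}^T\|x_t-x_{t-1}\|,
\]
and its {\bf regret} on an interval $I=[r,s]$ of rounds is
\begin{equation}\label{eq:regret}
\rho(I)=\sum_{t\in I}f_t(x_t)-\min_{y\in S_s}\sum_{t\in I}f_t(y),\qquad \rho(\emptyset)=0.
\end{equation}

\boxit{\begin{definition}
Let $R>0$. A sequence of feasible actions is \emph{$R$-weakly adaptive} if its regret is at most $R$ on every interval. The \emph{offline movement} $M_R^\star$ of an input is the least movement cost of such a sequence starting from $x_0$. An online algorithm is \emph{$(K,\Lambda)$-competitive} if on every input its actions are $KR$-weakly adaptive and
\[
M_\cA(T)\le\Lambda\,M_R^\star .
\]
\end{definition}}

Minimizing each $f_t$ over $S_t$ gives nonpositive regret, so $M_R^\star\le TD$. The minimum defining $M_R^\star$ is attained by compactness. In \cite{Vaze}, weak adaptivity tests only one point $y$ in \eqref{eq:regret}, the minimizer of $f_1+\dots+f_s$ over $S_s$. The two notions agree for a fixed loss, and the proofs for all three example algorithms in \cite{Vaze} apply to every $y\in S_s$.

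A \emph{run} is a maximal interval of rounds on which $f_t$ is the same function. We write $N$ for the number of runs, so a fixed loss has $N=1$, and always $N\le T$. Put
\[
\cC=\min\big\{\sqrt T,\ \sqrt d+d^{1/6}N^{2/3}\big\},\qquad L=\log_2\big(2T(1+GD/R)\big).
\]
The notation $\widetilde O$ hides powers of $L$. In our theorems and proofs, $O(\cdot)$ hides only absolute constants.

\subsection{Prior Work}
\begin{enumerate}[leftmargin=*,nosep]
\item With {\bf no losses}, the definition above is the usual one for NCBC \cite{Bansal}. The optimal ratio is $\Theta(\sqrt d)$. The lower bound is from \cite{FL}, and the upper bound of \cite{Chen} removes a logarithmic factor from that of \cite{BKLLS}. Without nesting the ratio is $\Theta(d)$ \cite{AGGT,Sellke,Christianson}.
\item With a {\bf fixed loss}, CONES was introduced in \cite{Krishna}. For a strongly convex loss, nonpositive regret on prefixes is possible with movement $O(\sqrt{\log T})$, and this dependence on $T$ is optimal \cite{SC}. For a convex loss, $R$-weak adaptivity can force movement $\Omega(\sqrt{T/(R+1)})$ \cite{Vaze}.
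\item With {\bf time-varying} convex losses, the projected proximal algorithm Prox is $R$-weakly adaptive with movement $O_d(1+T/R)$ \cite{Vaze}. This is also the best weakly adaptive bound we know of for a fixed loss, which leaves a quadratic gap.
\item Regret and competitiveness are combined in \cite{Andrew,DM}. There the ratio concerns the \emph{sum} of loss and movement, and so it does not compare movement with offline movement.
\end{enumerate}
\medskip
None of the CONES bounds is relative to $M_R^\star$. For example, with $f_t(x)=(-1)^tx$ on $[-1,1]$, $x_0=0$ and $R\ge1$, we have $M_R^\star=0$, while Prox moves $\Omega(T/R)$. Moreover, the weakly adaptive lower bound of \cite{Vaze} also holds for an algorithm that knows the future, once its phases are given a fixed length. Thus the existing results do not say what it costs to be online.

\subsection{Contributions}
\begin{enumerate}[leftmargin=*,nosep]
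\item For {\bf time-varying} convex losses, we give a deterministic $(O(L),O(L^3\cC))$-competitive algorithm that does not need to know $N$ (Theorem \ref{thm:ub}).
\item For $d\ge3$, every $(K,\Lambda)$-competitive algorithm has $\Lambda=\Omega(\cC/K)$ (Theorem \ref{thm:lb}). So $\cC$ is the competitive ratio of CONES, up to logarithmic factors, jointly in $d$, $N$ and $T$.
\item For a {\bf fixed} convex loss, the ratio is $\widetilde O(\sqrt d)$, as in NCBC. We deduce that the lower bound of \cite{Vaze} is tight up to logarithmic factors (Theorem \ref{thm:fixed}). Even for $d=N=1$, a polylogarithmic ratio requires $K=\Omega(\log T/\log\log T)$ (Theorem \ref{thm:log}).
\end{enumerate}

\section{$f_t$'s are convex and time-varying}
\subsection{Upper Bound}

\boxit{\begin{theorem}\label{thm:ub}
Given $R,T,G$ and $D$, the deterministic algorithm \textsc{Ladder} described below satisfies, on every input,
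\[
\rho(I)=O(RL)\quad\text{for every interval } I,
\]
and
\[
\boxed{M_\cA(T)\le O(L^3)\,\min\big\{\sqrt T,\ \sqrt d+d^{1/6}N^{2/3}\big\}\;M_R^\star .}
\]
\end{theorem}}

The algorithm keeps a convex function $W$, where $W(y)$ is a lower bound on the distance that the offline path has travelled if it is now at $y$. Time is cut into windows. Within a window, the algorithm adds the losses to a copy of $W$ with weight $\eta$ and follows an averaged minimizer of the result. It doubles $\eta$ after a window of high regret and halves $\eta$ after a window of negative regret.

Two difficulties arise. First, regret has both signs, so the usual monotonicity of the work function is lost. We restore it by taking the maximum of the old and new lower bounds at the end of each window. The windows of high regret then pay for all the others. Second, the movement caused by the losses must be charged to changes of the loss, and not to rounds. For this the algorithm acts as if the current loss will last for $n$ rounds, where $n$ is chosen so that a wrong guess is cheap.

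We now give the details. Translate so that $x_0=0$.

\paragraph{Phases.} Let $M_R^\star(t)$ be the offline movement of the first $t$ rounds. It is nondecreasing and is known in round $t$. While it is zero, play $0$. Afterwards let $P$ be the least number of the form $2^i$, $i\in\mathbb Z$, with $P\ge M_R^\star(t)$. A \emph{phase} is a maximal interval on which $P$ is constant. In it we work on $B=\{y\in\cX:\|y\|\le P\}$, which meets $S_t$.

\paragraph{Stages.} Let $v_t=\min_{S_t}f_t$. Each run is cut greedily into \emph{stages}: a stage that begins in round $\alpha$ continues as long as the run does and
\begin{equation}\label{eq:stage}
(t-\alpha+1)(v_t-v_\alpha)\le R.
\end{equation}

\paragraph{Averaged minimizers.} Let $Z\sim\mathcal N(0,\sigma^2I_d)$ with $\sigma=1/(8\sqrt{d+L})$. Let $\omega=Z$ if $\|Z\|\le1/2$, and $\omega=0$ otherwise. For a closed proper convex function $H$ on $B$, define
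\[
\psi_\omega(y)=\frac{\|y\|^2}{4P}-\langle\omega,y\rangle,\qquad
\Phi(H)=\E\min_B(H+\psi_\omega),\qquad
\st(H)=\E\arg\min_B(H+\psi_\omega).
\]
Also let $\widehat H(y)=\min_{z\in B}\{H(z)+\|y-z\|\}$, which is convex and $1$-Lipschitz.

\paragraph{Algorithm \textsc{Ladder}.} An integer \emph{level} $\ell$ starts at $0$ and is carried from one phase to the next. It sets the weight
\[
\eta=\frac{2^\ell\min\{P,P_0\}}{RT},\qquad\text{where } P_0=\frac R{4GT}.
\]
Each phase begins with a new \emph{window} and with two functions $W=U=0$ on $B$. To \emph{close} a window is to set
\begin{equation}\label{eq:close}
W\leftarrow\max\{W,\ U+\eta(\rho^+-2R)\},\qquad U\leftarrow W,
\end{equation}
with $\rho^+$ as in line 3 below. The next step then begins a new window. Suppose that the current window began in round $a$ and the current stage in round $\alpha$. A \emph{step} in round $t$ is the following.
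\begin{enumerate}[nosep]
\item Let $\varphi=\eta(f_t-v_\alpha)$. For $j\ge0$, let $H_j$ equal $U+j\varphi$ on $S_t\cap B$ and $+\infty$ elsewhere. Put $\Phi_j=\Phi(H_j)$ and $z_j=\st(H_j)$.
\item Choose a horizon $n\ge2$ by the rule below and propose $x_t=\frac1n\sum_{j=1}^nz_j$, which lies in $S_t\cap B$. Set $U\leftarrow\widehat{H_1}-\varphi(x_t)$. The resulting change in $\Phi(U)$ is the \emph{gain} $g$ of the step.
\item Using the proposed $x_t$, compute $\rho^+=\max_{a\le r\le t}\{\rho([a,r-1])+\rho([r,t])\}$.
\item If $\rho^+\ge3R$, close the window (an \emph{up-window}), increase $\ell$ by one, discard $x_t$, and take another step in round $t$.
\item Otherwise play $x_t$. If $\rho([a,t])\le-3R$, close the window (a \emph{down-window}) and set $\ell\leftarrow\max\{\ell-1,0\}$.
\end{enumerate}

\paragraph{The horizon.} The $i$-th run is \emph{early} if $\sqrt d+d^{1/6}i^{2/3}\le\sqrt T$, and \emph{late} otherwise. In late runs, $n=2$. If the $i$-th run is early, put
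\[
k_i=(di)^{1/3},\qquad \epsilon=\frac{\eta R}{k_i},\qquad e(n)=\frac1n\sum_{j=0}^{n-1}(\Phi_j-\Phi_0).
\]
Let $n$ be the largest power of two in $[4,n_{\rm cap}]$ with $e(n)\le6\epsilon$, or $n=2$ if there is none. Then set $n_{\rm cap}\leftarrow n$. Let $\bar n$ be the power of two in $[2T,4T)$. The cap is \emph{reset} to $\bar n$ whenever a stage or a window begins, and whenever the gains since the last reset add up to more than $\epsilon$.

\begin{remark}
Several ingredients are borrowed. Following the Steiner point of a work function is due to \cite{Sellke}; see also \cite{AGGT,BKLLS}. Averaging a regularized minimizer over Gaussian perturbations appears in \cite{MG}, building on \cite{ALST}. Averaging over horizons is the idea of Averaging Fixed Horizon Control \cite{AFHC}, used here without any forecast. Weights that are exponential in a cumulative excess are standard, as in \cite{SV}, and proposals are tested against a regret budget in \cite{Krishna,SC}.
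\end{remark}

\subsection{Lower Bound}

\boxit{\begin{theorem}\label{thm:lb}
Let $d\ge3$, $1\le N\le T$ and $K\ge1$. There are $\cX,x_0,G$ and $R$, with $GD/R=O(T^2)$, such that every online algorithm that is $(K,\Lambda)$-competitive on inputs with at most $N$ runs has
\[
\boxed{\Lambda=\Omega\Big(\frac1K\min\big\{\sqrt T,\ \sqrt d+d^{1/6}N^{2/3}\big\}\Big).}
\]
This holds even if the losses are affine and are all announced in advance.
\end{theorem}}

{\it Discussion:} Here $L=O(\log 2T)$, so for $K$ of order $L$, Theorems \ref{thm:ub} and \ref{thm:lb} agree up to a factor $O(\log^4 2T)$. They show that changes in the sets and changes in the losses reinforce each other. By shaving the face on which the loss is smallest, the adversary can make one loss look like $k$ different losses. Shaving raises the loss, and each real change of the loss cancels that rise. The offline path can absorb the resulting sawtooth as long as $k\lesssim(dN)^{1/3}$. Knowing $Nk$ random losses in advance is then worth a factor $\sqrt{Nk}=d^{1/6}N^{2/3}$ in movement. In particular, $T^{3/4}$ changes of the loss in three dimensions are already as hard as $T$ changes in any dimension.

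Our lower bounds also hold for randomized algorithms, with regret and movement measured in expectation on each fixed input. By convexity, playing the mean action is feasible and increases neither quantity.

\section{$f_t=f$ for all $t$}
\subsection{Upper Bound}

\boxit{\begin{theorem}\label{thm:fixed}
For a fixed convex loss, \textsc{Ladder} is $(O(L),O(L^3\sqrt d))$-competitive. Consequently, for every $R>0$ there is an $R$-weakly adaptive online algorithm with
\[
\boxed{M_\cA(T)=O\Big(L^{7/2}\sqrt d\;D\Big(1+\sqrt{GDT/R}\Big)\Big).}
\]
\end{theorem}}

\begin{remark}
Theorem \ref{thm:fixed} closes the gap of \cite{Vaze} in favor of the lower bound $\sqrt{T/R}$. For time-varying losses the gap closes the other way, for a simple reason. Let $R\ge1$, $h=\lceil4R\rceil$, $S_t=[-1,1]$ and $f_t(x)=\pm x$, with the sign flipping after rounds $h,3h,5h,\dots$. Under either notion of weak adaptivity, each complete run contains an action within $1/2$ of the minimizer of its loss. Hence the movement is $\Omega(T/R)-O(1)$, which matches Prox.
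\end{remark}

\subsection{Lower Bound}
The factor $O(L)$ in the regret cannot be replaced by a constant.

\boxit{\begin{theorem}\label{thm:log}
Let $\Lambda\ge2$. There is a setting with $d=N=1$ and $GD/R\le T$ in which every $(K,\Lambda)$-competitive algorithm has
\[
K\ge\frac14\Big(\frac{\log T}{\log 2\Lambda}-2\Big).
\]
\end{theorem}}

\section{Conclusion}
We have determined, up to logarithmic factors, how much farther an online algorithm must move than an offline path in order to keep its regret small on every interval. A fixed objective costs essentially nothing beyond chasing the sets. An objective with $N$ pieces raises the ratio to $\sqrt d+d^{1/6}N^{2/3}$, until the ratio saturates at $\sqrt T$.

Some questions remain. We have not optimized the logarithms, and Theorem \ref{thm:lb} does not cover $d\le2$. As in NCBC, our ratio allows no additive term, and an additive multiple of $D$ could change the dependence on $N$. Finally, \textsc{Ladder} uses exact minimizations and expectations, and we make no claim about its running time.

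\section{Proof of Theorem \ref{thm:ub}}
We first analyze a single step. We then show that the gains in a phase add up to $O(P)$, deduce the regret bound, and finally charge the movement to the gains.

\subsection{A single step}
Put $\kappa=24\sqrt{L(d+L)}=O(L\sqrt d)$ and $\iota=30Pe^{-L}$. The next lemma is a version of the Steiner point estimates of \cite{BKLLS,Sellke}.

\begin{lemma}\label{lem:st}
We have $\Phi(\widehat H)=\Phi(H)$ and $\st(\widehat H)=\st(H)$. If $H\le H'$ and $\Delta=\Phi(H')-\Phi(H)$, then
\[
\|\st(H')-\st(H)\|\le\min\{2\sqrt{P\Delta},\ \kappa\Delta+\iota\}.
\]
\end{lemma}
\begin{proof}
Write $h_H(\omega)$ and $y_H(\omega)$ for the minimum and the minimizer of $H+\psi_\omega$. By strong convexity,
\begin{equation}\label{eq:sc}
H(y)+\psi_\omega(y)\ge h_H(\omega)+\frac{\|y-y_H(\omega)\|^2}{4P}\qquad(y\in B).
\end{equation}
Since $\|\omega\|\le1/2$, the function $\psi_\omega$ is $1$-Lipschitz on $B$. Hence $\widehat H+\psi_\omega\ge h_H(\omega)$, with equality at $y_H(\omega)$. This proves the first claim. Taking $y=y_{H'}(\omega)$ in \eqref{eq:sc} and applying Jensen's inequality gives the bound $2\sqrt{P\Delta}$.

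For the other bound, let $F=h_{H'}-h_H$, viewed as a function on all of $\bbR^d$. It is nonnegative, and its gradient $y_H-y_{H'}$ has norm at most $2P$. We must bound $\|\E\nabla F(\omega)\|$. Since $\E e^{\chi_d^2/4}=2^{d/2}$, we have $\delta:=\Pr(\|Z\|>1/2)\le e^{-3(d+L)}$. Moreover,
\[
\|\E\nabla F(\omega)-\E\nabla F(Z)\|\le4P\delta,\qquad \E F(Z)\le\Delta+2P\sigma\sqrt{d\delta}\le\Delta+P\sqrt\delta .
\]
Fix a unit vector $\theta$, and let $\zeta=\langle\theta,Z\rangle/\sigma$ and $c=2\sqrt L$. We use Gaussian integration by parts, then Cauchy--Schwarz with $\E(\zeta-c)_+^2\le e^{-c^2/2}$ and the Gaussian Poincar\'e bound $\operatorname{Var}F(Z)\le4P^2\sigma^2$:
\[
\langle\theta,\E\nabla F(Z)\rangle=\frac{\E[\zeta F(Z)]}\sigma
\le\frac{c\,\E F(Z)+\E[(\zeta-c)_+F(Z)]}\sigma
\le\frac{c+1}\sigma\,\E F(Z)+2Pe^{-L}.
\]
Finally, $(c+1)/\sigma\le\kappa$ and $\kappa\sqrt\delta\le24e^{-L}$.
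\end{proof}

In a step, $U$ always denotes the function at the start of the step. Put $q=\varphi(x_t)$. Since $\varphi\ge0$ on $S_t$, we have $q\ge0$ and $U\le H_0\le H_1\le\cdots$. The sequence $\Phi_j$ is nondecreasing, and it is concave because it is an average of minima of affine functions of $j$. By Lemma \ref{lem:st}, the updated function has averaged minimizer $z_1$, and $g+q=\Phi_1-\Phi(U)$. Therefore
\begin{equation}\label{eq:rate}
\Phi_j-\Phi(U)\le\max\{1,j\}\,(g+q)\qquad(j\ge0).
\end{equation}

\begin{lemma}\label{lem:step}
In every step, $q\le(\Phi_n-\Phi_0)/n$ and
\[
g\ge\Phi_0-\Phi(U)+\frac{\|z_1-z_0\|^2+\|z_n-z_1\|^2}{4Pn}\ge0.
\]
\end{lemma}
\begin{proof}
Let $y_j=y_{H_j}(\omega)$. Apply \eqref{eq:sc} to $H_j$ at the point $y_i$ and take expectations:
\[
\Phi_j\le\Phi_i+(j-i)\,\E\varphi(y_i)-\frac{\|z_i-z_j\|^2}{4P}.
\]
With $j=i-1$ this reads $\E\varphi(y_i)\le\Phi_i-\Phi_{i-1}-\|z_i-z_{i-1}\|^2/(4P)$. Summing over $i=1,\dots,n$ and using the convexity of $\varphi$ gives
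\[
nq\le\Phi_n-\Phi_0-\frac{\|z_1-z_0\|^2}{4P}.
\]
The case $(i,j)=(1,n)$, together with $\E\varphi(y_1)\le\Phi_1-\Phi_0$, gives
\[
\Phi_n-\Phi_0\le n(\Phi_1-\Phi_0)-\frac{\|z_n-z_1\|^2}{4P}.
\]
Substitute both bounds into $g=\Phi_1-\Phi(U)-q$.
\end{proof}

\subsection{Windows and regret}
The steps of a window belong to distinct consecutive rounds. Inside a window, $\rho$ refers to the proposed actions, all of which are played except the last one of an up-window. If a phase ends during a window, we close that window for the purpose of the analysis and call it \emph{final}.

Because the sets are nested, adjacent intervals satisfy
\begin{equation}\label{eq:subadd}
\rho(I\cup I')\le\rho(I)+\rho(I').
\end{equation}
Every proper prefix of a window has regret in $(-3R,3R)$, and a single round has nonnegative regret. So for a step in round $t$ and any $r\in[a,t]$,
\begin{equation}\label{eq:window}
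\rho^+>-3R,\qquad \rho([r,t])\le\rho^++3R .
\end{equation}
In particular, $\rho([r,t])\le6R$ if the proposal is played. If the step is not the last of its window, then also $\rho([r,t])\ge\rho([a,t])-\rho([a,r-1])\ge-6R$.

Call a round \emph{small} if it precedes the first phase or has $P<P_0$. The small rounds form a prefix of the input. On it, the proposals and an optimal offline path for the prefix both lie within $P_0$ of the origin, so their losses differ by at most $2GP_0=R/(2T)$ per round. Hence, in small rounds, $\rho\le3R/2$ on every interval, $\rho^+\le5R/2$, and the level stays at $0$.

For each window, using the values just before it is closed, define
\[
w=\begin{cases}\eta\rho^+&\text{for an up-window,}\\ \eta R&\text{otherwise,}\end{cases}
\qquad
b=\Phi(W_{\rm new})-\Phi\big(U+\eta(\rho^+-2R)\big)\ge0,
\]
where $W_{\rm new}$ is the result of \eqref{eq:close}.

\begin{lemma}\label{lem:budget}
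At all times $\eta R\le3P$ and $\ell=O(L)$, and the total number of steps is $O(T+L)$. In each phase,
\[
\sum_{\rm steps}g+\sum_{\rm windows}(w+b)=O(P).
\]
\end{lemma}
\begin{proof}
Fix a phase. Let $u$ be an optimal offline path for the input up to the last round of the phase, and let $\mathrm{len}(t)\le P$ be its length up to round $t$. Then $u_t\in S_t\cap B$. We claim that at every moment of round $t$,
\[
W(u_t)\le\mathrm{len}(t),\qquad U(u_t)\le\mathrm{len}(t)+\eta\sum_r\big(f_r(u_r)-f_r(x_r)\big),
\]
where the sum is over the steps already taken in the current window. Both bounds hold when the phase begins. They survive the passage to the next round because $W$ and $U$ are $1$-Lipschitz. A step preserves them because $\widehat{H_1}(u_t)\le U(u_t)+\varphi(u_t)$. When a window is closed, split it at the index that attains $\rho^+$. The path $u$ has regret at most $R$ on each part, so the sum is at most $2R-\rho^+$. Thus \eqref{eq:close} also preserves the bounds.

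Since $\E\omega=0$, it follows that $\Phi(W)\le W(u_t)+P/4\le5P/4$. Initially $\Phi(W)\ge-P/4$, and $W$ never decreases. So the increments of $\Phi(W)$ in the phase are nonnegative and add up to at most $3P/2$. The increment due to one window is
\begin{equation}\label{eq:increment}
\sum_{\text{its steps}}g+b+\eta(\rho^+-2R).
\end{equation}
For an up-window this is at least $w/3\ge\eta R$. Hence
\[
\sum_{\rm up}\eta R\le\frac13\sum_{\rm up}w\le\frac{3P}2.
\]
In particular, $\eta R\le3P$ after every increase of the level. At level $0$ we have $\eta R\le P/T$. At a positive level we have $P\ge P_0$, so a change of phase leaves $\eta$ unchanged. Thus $\eta R\le3P$ always. Since $P\le2TD$, a positive level satisfies $2^\ell\le24T^3GD/R$, and so $\ell=O(L)$. There are at most $T$ down-windows, and hence at most $T+O(L)$ up-windows. This bounds the number of steps.

An up-window doubles $\eta$, and a down-window at a positive level halves it. So the latter windows have $\sum\eta R\le2(3P+3P/2)=9P$. The down-windows at level $0$ have $\sum\eta R\le P$, and the final window has $\eta R\le3P$. This proves $\sum w=O(P)$. Summing \eqref{eq:increment} and using $\rho^+>-3R$ now gives $\sum g+\sum b\le3P/2+5\sum w$.
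\end{proof}

\paragraph{The regret bound.} Split an interval $I$ into its small rounds, at most two pieces of windows, and the played parts of a consecutive sequence of whole windows. The small rounds have regret at most $3R/2$, and each of the two pieces at most $6R$. The played part of an up-window or a final window has regret at most $3R$, and a down-window has regret at most $-3R$. In a consecutive sequence of windows, the up-windows outnumber the down-windows by at most the largest level, which is $O(L)$. There are $O(L)$ phases with $P\ge P_0$, and hence $O(L)$ final windows. By \eqref{eq:subadd}, $\rho(I)=O(RL)$.

\begin{lemma}\label{lem:stage}
A window meets $O(L)$ stages of any one run. The steps of a window that lie in one stage have $\sum q\le7w$. If the last step of the window is left out, they have $\sum q\le7\eta R$.
\end{lemma}
\begin{proof}
Let $\alpha_1<\dots<\alpha_m$ be the rounds of the window, other than its last, in which a stage of the given run begins. Since the loss is constant in the run, for $i<m$ we have
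\[
(\alpha_i-\alpha_1+1)(v_{\alpha_{i+1}}-v_{\alpha_i})
=\rho([\alpha_1,\alpha_i])+\rho([\alpha_i+1,\alpha_{i+1}])-\rho([\alpha_1,\alpha_{i+1}])\le18R.
\]
Condition \eqref{eq:stage} fails at $t=\alpha_{i+1}$, so $2(\alpha_{i+1}-\alpha_i)(v_{\alpha_{i+1}}-v_{\alpha_i})>R$. Therefore $\alpha_{i+1}-\alpha_i\ge(\alpha_i-\alpha_1+1)/36$, and $m=O(L)$.

Now let $J=[r,t]$ lie in the window and in a stage that began in round $\alpha$. By \eqref{eq:stage},
\[
\sum_Jq=\eta\big(\rho(J)+|J|(v_t-v_\alpha)\big)\le\eta(\rho(J)+R).
\]
Both remaining claims follow from \eqref{eq:window}.
\end{proof}

\subsection{Movement}
We bound the length of a polygonal path that visits all proposals in order. By the triangle inequality, this bounds $M_\cA(T)$.

A \emph{block} is a maximal sequence of consecutive steps with the same horizon $n\ge4$ and no reset between them. For a step in a block, let $x^-=\frac1n\sum_{j=0}^{n-1}z_j$. The path enters a block from $\st(U)$, visits $x^-$ and then the proposal in each step, and leaves the block to the point $z_1$ of its last step. In a step with $n=2$, it goes from $\st(U)$ through $z_0$, $z_1$ and the proposal $(z_1+z_2)/2$, and back to $z_1$. In both cases it ends at the averaged minimizer of the updated $U$. When a window is closed or a phase begins, it moves to the new $\st(U)$.

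Define the \emph{own length} of a step to be
\[
\lambda=\begin{cases}\|x_t-x^-\|=\|z_n-z_0\|/n,&n\ge4,\\ \|\st(U)-z_0\|+\|z_0-z_1\|+\|z_1-z_2\|,&n=2.\end{cases}
\]
By Lemmas \ref{lem:st} and \ref{lem:step} and by \eqref{eq:rate},
\begin{equation}\label{eq:own}
\lambda\le7\sqrt{Pg/n}\qquad\text{and}\qquad\lambda\le2\kappa(g+q)+3\iota .
\end{equation}

\begin{lemma}\label{lem:block}
(i) Apart from the own lengths of its steps, the length of the path in a block is at most $\kappa(12\epsilon+\sum g)$ plus $2\iota$ per step, where the sum is over the block.

(ii) Every step of an early run satisfies $1/n\le1/T+(g+q)/\epsilon$.
\end{lemma}
\begin{proof}
For each step let $A=\frac1n\sum_{j=0}^{n-1}\Phi_j=\Phi_0+e(n)$. Consider two consecutive steps of an early run with the same $n$ and no reset between them, and mark the second by primes. They use the same function $\varphi$. We claim that
\begin{equation}\label{eq:shift}
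H_j'+q\ge\widehat{H_{j+1}}\qquad(j\ge0).
\end{equation}
Let $y\in S_{t+1}\cap B$. Then $H'_j(y)+q=U(z)+\varphi(z)+\|y-z\|+j\varphi(y)$ for some $z\in S_t\cap B$. If $\varphi(z)\le\varphi(y)$, this is at least $H_{j+1}(z)+\|y-z\|$. Otherwise it is at least $H_{j+1}(y)$, because $U$ is $1$-Lipschitz and $y\in S_t$. This proves \eqref{eq:shift}.

Averaging over $j<n$ and using $q\le(\Phi_n-\Phi_0)/n$, we get
\[
0\le\frac1n\sum_{j=0}^{n-1}(\Phi_j'+q-\Phi_{j+1})=A'-A+q-\frac{\Phi_n-\Phi_0}n\le A'-A .
\]
Thus $A\le A'$. By Lemma \ref{lem:st}, the distance from the first proposal to the point $x^-$ of the second step is at most $\kappa(A'-A)+\iota$.

(i) Entering the block costs at most $\kappa(A_{\rm first}-\Phi(U_{\rm first}))+\iota$. Without the $\iota$ terms, this cost and the moves between steps telescope to $\kappa(A_{\rm last}-\Phi(U_{\rm first}))$. In the last step $e(n)\le6\epsilon$ and $\Phi_0-\Phi(U)\le g$, so this is at most $\kappa(6\epsilon+\sum g)$. By concavity, leaving the block costs at most
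\[
\frac\kappa n\sum_{j=1}^n(\Phi_j-\Phi_1)+\iota\le\kappa\,e(n)+\iota\le6\kappa\epsilon+\iota .
\]

(ii) We may assume that $n<\bar n$. Consider the first step since the last reset that used this horizon, and mark its quantities by $\circ$. In that step the cap allowed $2n$, so $e^\circ(2n)>6\epsilon$. The number $2e(n)/(n-1)$ is the average of the nonincreasing ratios $(\Phi_j-\Phi_0)/j$, $1\le j<n$, with weights $j$. It is therefore nonincreasing in $n$, which gives $e(2n)\le3e(n)$ for $n\ge2$. So $e^\circ(n)>2\epsilon$. The gains since the last reset, before the current step, add up to at most $\epsilon$. Hence
\[
A\ge A^\circ\ge\Phi(U^\circ)+2\epsilon\ge\Phi(U)+\epsilon .
\]
On the other hand, $A-\Phi(U)\le n(g+q)$ by \eqref{eq:rate}.
\end{proof}

We now add up the length of the path in one phase, using Lemma \ref{lem:budget} throughout. Beginning the phase costs at most $2P$. There are $O(T+L)$ terms $\iota$, and they contribute $O(P)$.

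\paragraph{Closing windows.} By Lemma \ref{lem:st}, closing a window costs at most $\min\{2\sqrt{Pb},\kappa b+\iota\}$. Using Cauchy--Schwarz for the first bound, the total is $O(P\min\{\sqrt{T+L},\kappa\})=O(L\cC P)$.

\paragraph{Late runs.} If there is a late run, then $\cC=\sqrt T$. By \eqref{eq:own} and Cauchy--Schwarz, the steps of late runs cost $O(P\sqrt{T+L})=O(L\cC P)$.

\medskip
It remains to treat the early runs. Suppose there are $N'\ge1$ of them, so that $\sqrt d+d^{1/6}N'^{2/3}\le\cC$. Call the steps of one window that lie in one early run a \emph{segment}. A segment is \emph{initial} if it contains the first step of its window. A non-initial segment starts with the first round of its run. Since a repeated round always starts a new window, each run has at most one non-initial segment.

\paragraph{Blocks.} Between two resets the horizon never increases, so there are $O(L)$ blocks per reset. We therefore bound the sum of $\epsilon$ over the resets. Those that are not at the start of a stage or a window contribute at most $\sum g=O(P)$. By Lemma \ref{lem:stage}, each segment has $O(L)$ other resets. The initial segments thus contribute $O(L)\sum w=O(LP)$, and the non-initial segment of run $i$ contributes $O(LP/k_i)$. By Lemma \ref{lem:block}(i), apart from own lengths the blocks cost
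\[
O(\kappa L^2P)\Big(1+\sum_{i\le N'}\frac1{k_i}\Big)=O(L^3P)\big(\sqrt d+d^{1/6}N'^{2/3}\big)=O(L^3\cC P).
\]

\paragraph{Own lengths.} For the steps of initial segments, Lemma \ref{lem:stage} gives $\sum q=O(L)\sum w=O(LP)$. For the steps with $q\le g$, we have $\sum q=O(P)$. By the second bound in \eqref{eq:own}, these two kinds of steps cost $O(\kappa LP)=O(L^2\cC P)$.

Every remaining step has $1/n\le1/T+2q/\epsilon$ by Lemma \ref{lem:block}(ii). In the non-initial segment of run $i$, use $1/n\le1$ for the last step. By Lemma \ref{lem:stage}, the other steps have $\sum q/\epsilon=O(Lk_i)$. So the remaining steps have $\sum1/n=O(LN'k_{N'})$ in total. By the first bound in \eqref{eq:own} and Cauchy--Schwarz, they cost at most
\[
7\sqrt{P\sum g}\ \sqrt{\sum1/n}=O\big(\sqrt L\,d^{1/6}N'^{2/3}P\big)=O(L\cC P).
\]

Thus a phase costs $O(L^3\cC P)$. The values of $P$ are distinct powers of two below $2M_R^\star$, so they add up to at most $4M_R^\star$. This proves Theorem \ref{thm:ub}.\qed

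\section{Proof of Theorem \ref{thm:lb}}
\begin{proof}
We may assume that $K$ is an integer and that $\cA$ is deterministic. Let $Q=\min\{T,d^{1/3}N^{4/3}\}$, so that $\cC\le\sqrt{\min\{d,T\}}+\sqrt Q$.

Suppose first that $Q\le10^4K^2d$. Then $\cC/K=O(\sqrt m)$ with $m=\min\{d,T\}$, and the example of \cite{FL} suffices. Take zero losses, $\cX=[-1,1]^m\times\{0\}$ and $x_0=0$. In round $t\le m$, fix coordinate $t$ to whichever of $\pm1$ is farther from the algorithm, and afterwards repeat the last set. Then $M_\cA(T)\ge m$ and $M_R^\star=\sqrt m$.

From now on $Q>10^4K^2d$, so that $\cC\le2\sqrt Q$. Put
\[
m=d-2,\quad J=10^4K^2m,\quad n=\lfloor Q/J\rfloor,\quad \tau=Jn,\quad k=\lceil\tau/N\rceil,\quad\Gamma=\sqrt{m\tau},\quad\gamma=\frac1{2\sqrt n},\quad R=20\Gamma .
\]
Then $Q/2\le\tau\le Q$. Also $\tau/N\le(d\tau)^{1/4}$ and $d\le3m$. It follows that
\begin{equation}\label{eq:params}
k^2/4\le2\Gamma,\qquad\sqrt\tau\le\Gamma\le\tau/100,\qquad\gamma\tau=50K\Gamma .
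\end{equation}

\paragraph{The input.} Write points of $\bbR^d$ as $(\xi,\ \tau\lambda,\ \zeta/(3\tau))$ with $\xi\in\bbR^m$. Thus changing $\lambda$ is expensive and changing $\zeta$ is cheap. Let
\[
\cX=\{\|\xi\|_\infty\le\lambda\le1,\ \ 0\le\zeta\le3\tau\},
\]
and let $x_0$ have $\xi=0$, $\lambda=1$ and $\zeta=0$. Cut the first $\tau$ rounds into $J$ \emph{periods} of length $n$, and assign the coordinates $1,\dots,m$ to the periods cyclically. Let $i(t)$ be the coordinate assigned to round $t$. For signs $\sigma_1,\dots,\sigma_\tau\in\{\pm1\}$, define
\[
S_t=\{x\in\cX:\ \zeta\ge2t\lambda+\sigma_t\xi_{i(t)}\}.
\]
These sets are nested because $|\xi_i|\le\lambda$, and they all contain the origin. The losses do not depend on the signs:
\[
f_t=\zeta+(\gamma-2\bar t\,)\lambda,\qquad\text{where }\ \bar t=(\lceil t/k\rceil-1)k+\frac{k+1}2 .
\]
There are $\lceil\tau/k\rceil\le N$ runs, and we may take $G,D=O(\tau)$.

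Let $s_t=2(t-\bar t\,)$. The first $p$ values of $s_t$ in a run add up to $p(p-k)$. So by \eqref{eq:params}, the sum of $s_t$ over any interval has absolute value at most $2\Gamma$. On $S_t$ we have
\begin{equation}\label{eq:effective}
f_t\ge\sigma_t\xi_{i(t)}+(s_t+\gamma)\lambda,
\end{equation}
with equality when $\zeta$ is as small as possible.

\paragraph{Choosing the signs.} Let the signs be independent and uniform, and let $Y_j$ be their sum over period $j$. Then $\E|Y_j|\ge\sqrt{n/2}\ge\gamma n$ by Khintchine's inequality. Let $\xi^t$ and $\lambda^t$ denote the coordinates of the action of $\cA$ in round $t$. Consider the three conditions
\begin{equation}\label{eq:good}
\max_{t}\Big|\sum_{r\le t}\sigma_r\Big|\le2\Gamma,\qquad
\max_{p}\Big|\sum_{j\le p}\big(\E|Y_j|-|Y_j|\big)\Big|\le2\Gamma,\qquad
\Big|\sum_{t\le\tau}\sigma_t\,\xi^{t-1}_{i(t)}\Big|\le2\Gamma .
\end{equation}
Each sum is a martingale with variance at most $\tau\le\Gamma^2$. By Kolmogorov's maximal inequality, each condition fails with probability at most $1/4$. Fix signs that satisfy all three.

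\paragraph{The offline path.} The path keeps $\lambda=1$ and takes the least feasible $\zeta$. At the start of each group of $m$ periods, it moves $\xi$ to a vertex of $[-1,1]^m$, chosen so that $\sum_t\sigma_t\xi_{i(t)}=-|Y_j|$ in every period $j$ of the group. Its coordinate $\zeta$ never decreases, so its length is at most
\[
2\sqrt m\,J/m+1\le3\cdot10^4K^2\sqrt m .
\]
Its loss on an interval $I=[r,s]$ is given by \eqref{eq:effective}. The terms $s_t$ contribute at most $2\Gamma$. For the other terms we use \eqref{eq:good}. The whole periods in $I$ contribute $\sum_j(\gamma n-|Y_j|)\le4\Gamma$, and each of the at most two partial periods contributes at most $4\Gamma+\gamma n\le4.5\Gamma$. So the loss on $I$ is at most $15\Gamma$.

A point $y\in S_s$ has $\zeta\ge(2s-1)\lambda$, and therefore
\[
\sum_{t\in I}f_t(y)\ge\lambda\sum_{t\in I}\big(2(s-t)-1+s_t\big)\ge-1-2\Gamma\ge-3\Gamma .
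\]
Hence the path has regret at most $18\Gamma\le R$ on $I$. After round $\tau$, keep the last loss and let $S_t$ consist of the last point of the path. By \eqref{eq:subadd}, the path remains $R$-weakly adaptive. Thus $M_R^\star\le3\cdot10^4K^2\sqrt m$.

\paragraph{The online algorithm.} Let $M=M_\cA(T)$. By \eqref{eq:good}, summation by parts, and $\lambda^t\ge1-M/\tau$, respectively,
\[
\sum_{t\le\tau}\sigma_t\xi^t_{i(t)}\ge-2\Gamma-M,\qquad
\sum_{t\le\tau}s_t\lambda^t\ge-2\Gamma\Big(1+\frac M\tau\Big),\qquad
\gamma\sum_{t\le\tau}\lambda^t\ge\gamma\tau-M .
\]
The origin lies in $S_\tau$ and has zero loss. So \eqref{eq:effective} and \eqref{eq:params} give
\[
20K\Gamma=KR\ge\rho([1,\tau])\ge50K\Gamma-4\Gamma-3M .
\]
Therefore $M\ge8K\Gamma=8K\sqrt{m\tau}$, and $\Lambda\ge M/M_R^\star=\Omega(\sqrt\tau/K)=\Omega(\cC/K)$.
\end{proof}

\section{Proof of Theorem \ref{thm:fixed}}
\begin{proof}
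The first claim is Theorem \ref{thm:ub} with $N=1$. For the second, let the stages begin in rounds $\alpha_1<\dots<\alpha_m$. By \eqref{eq:stage}, $2(\alpha_{i+1}-\alpha_i)(v_{\alpha_{i+1}}-v_{\alpha_i})>R$ for $i<m$. Since $v_T-v_1\le GD$, Cauchy--Schwarz gives $m\le1+\sqrt{2GDT/R}$.

Consider the offline path that plays, throughout each stage, a minimizer of $f$ over the last set of that stage. On an interval $[r,s]$, the rounds before the stage of $s$ have loss at most $v_s$. The rounds in the stage of $s$ contribute regret at most $R$, by \eqref{eq:stage}. Hence
\[
M_R^\star\le mD\le D\big(1+\sqrt{2GDT/R}\big).
\]
Now run \textsc{Ladder} with parameter $R'=R/(CL)$, where $C\ge1$ is a constant. The corresponding logarithm is $L'\le(2+\log_2C)L$. So for large enough $C$, the regret $O(R'L')$ is at most $R$. The movement is $O(L^3\sqrt d)\,M_{R'}^\star$, which is the stated bound.
\end{proof}

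\section{Proof of Theorem \ref{thm:log}}
\begin{proof}
Let $m=\lfloor\log T/\log2\Lambda\rfloor-1$. If $m<1$, there is nothing to prove. Put $p_i=(2\Lambda)^i$, $\cX=[p_0,p_{m+1}]$ and $x_0=p_0$. Let $f$ be piecewise linear, with $f(p_i)=R2^{-i}$ for $0\le i\le m$ and $f(p_{m+1})=0$. Its drops are nonincreasing and its pieces get longer, so $f$ is convex and decreasing. We may take $G=R$ and $D=T$.

For $0\le i<m$, let input $i$ have $S_t=\cX$ for $t\le2^i$ and $S_t=\{p_i\}$ afterwards. Playing $p_i$ in every round is $R$-weakly adaptive on this input, so $M_R^\star\le p_i$. Hence, on input $i$, all actions of $\cA$ are at most $p_0+\Lambda p_i\le p_{i+1}$.

Inputs $i$ and $m-1$ agree in the first $2^i$ rounds. So on input $m-1$ we have $f(x_t)\ge R2^{-i-1}$ whenever $t\le2^i$ and $i<m$. It follows that
\[
KR\ge\rho([1,2^{m-1}])\ge\frac R2+\sum_{i=1}^{m-1}2^{i-1}\cdot R2^{-i-1}\ge\frac{mR}4 .\qedhere
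\]
\end{proof}

\end{document}
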